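\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\stmt}[2]{\par\vspace{2mm}\noindent\textbf{#1:} {\itshape #2}\par\vspace{2mm}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\square$\par\vspace{2mm}}

\begin{document}

\title{A Capacity Criterion for String Stability towards Arbitrary Disturbance Profiles under Finite Communication Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which spatial distributions of disturbances are compatible with $(L_2,l_2)$ string stability, for double integrators whose controllers receive relative measurements, relayed exactly but at finite speed. Vehicle $k$ is disturbed with strength $\sigma_k$. The profile $\sigma$ is constant in time and is only known to lie in a given compact set. For every formation whose latencies form a doubling metric, we express the best gain over all nonlinear, time-varying and heterogeneous controllers through the capacities and masses of balls, up to a factor that depends only on the doubling constant. A bidirectional chain with a known profile can be made string stable if and only if $\sum\sigma_k^{-2}$, over any $L$ consecutive vehicles, is at least a fixed multiple of $L^3$. Linear time-invariant control then suffices. With an unknown profile, nonlinear control can achieve string stability where every linear controller fails. Restricting a chain of length $N$ to look ahead adds a term of order $\sigma_0N^{3/2}$ to the best gain, where $\sigma_0$ is the largest strength allowed on the leader.
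\end{abstract}

\section{Introduction}

In a \emph{vehicle chain}, $N+1$ acceleration-controlled vehicles try to keep prescribed distances on the basis of relative measurements. String stability \cite{SH} asks that the effect of disturbances on these distances be bounded independently of $N$. We consider its $(L_2,l_2)$ version, where energy is summed over time and over the vehicles.

When all vehicles are equally exposed, this goal is out of reach for large classes of linear controllers \cite{SPH,BH,MB}; related limitations hold on lattices \cite{BJMP}. Asymmetry and heterogeneity improve other performance measures \cite{BMH,HKA,Pates}. For the $(L_2,l_2)$ gain, however, Farnam and Sarlette \cite{FS20} proved growth at least of order $N$ for every homogeneous discrete-time local controller, even a nonlinear and communicating one.

Our starting point is an earlier, positive result of the same authors \cite{FS16}. An asymmetric bidirectional PD controller is string stable if the disturbances are confined to a fixed number of leading vehicles, and they indicate an extension to disturbances that decay exponentially along the chain. In \cite[Remark 3]{FS20} they accordingly describe two regimes: disturbances on a few vehicles at known places, which can be rejected, and disturbances spread over the chain, which cannot. They also ask how much nonlinearity and bidirectional coupling contribute.

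The present paper locates the boundary between the two regimes, for controllers that exchange relative measurements at finite speed. Write the disturbances as $d_k=\sigma_kn_k$, and let $\gamma^*$ be the best achievable gain from $n$ to the spacing errors. For a bidirectional chain with unit latency per link and any known profile $\sigma$, we prove that
\begin{equation}\label{intro}
\gamma^*\;\asymp\;\max_{I}\;|I|^{3/2}\Big(\sum_{k\in I}\sigma_k^{-2}\Big)^{-1/2}.
\end{equation}
Here $I$ runs over the sets of consecutive vehicles, and $\asymp$ is equality up to absolute constant factors. This is a special case of the following results.\newline
(i) A formula of this type holds for every formation with doubling latencies, every weighted graph of spacing errors, and every compact set of possible profiles (Theorem 6). It covers formations in the plane or in space with latency proportional to distance. The matching controller is explicit.\newline
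(ii) Nonlinear controllers are limited by \emph{pairs} of possible profiles, and linear controllers by arbitrary \emph{mixtures} of them. In these formations nonlinearity thus gains at most a constant factor when the profile is known. When it is unknown, nonlinearity can reduce the gain of a chain from order $\sqrt N$ to order one.\newline
(iii) If vehicles in a chain only receive information from the front, a term $\sigma_0N^{3/2}$ must be added to \eqref{intro} (Theorem 7). Up to constants, looking backwards therefore helps against the leader's own disturbance and against nothing else.

The upper bounds use exact messages of unrestricted size and filters with distributed delays. We do not claim them for PD controllers without communication. On the bidirectional chain they tolerate gap sensor noise of finite energy uniformly in $N$ (Proposition 8), and the lower bounds extend to undelayed controllers with bounded gains, including those of \cite{FS16} (Proposition 9).

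Our information pattern is partially nested \cite{HC}. For such patterns linear synthesis is known to be convex \cite{RL}, and \cite{Matni} gives a matrix inequality test for $H_\infty$ performance of a given stable plant under delays. Linear decisions are also known to be optimal in static minimax team problems \cite{GBR}. These works do not give the dependence of the optimum on the formation and the profile. Our proof borrows several classical ideas. Finite propagation speed is used as in \cite{FS20}, combined with the shifting argument of clock synchronization \cite{LL}. The controller is a causal form of Calder\'on's reproducing formula \cite{Cal}, and the criterion is modeled on Maz'ya's capacity conditions \cite{Maz}. Pairs and convex hulls play similar roles in secure estimation \cite{FTD} and in linear minimax estimation \cite{DLM}, respectively.

Section \ref{model} describes the model and the controller. Section \ref{proof} proves the results, and Section \ref{ex} applies them to examples.

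\section{Model description}\label{model}

\subsection{String stability, general}

We write $|f|$ for the Euclidean norm of a vector, $|f|_B$ for that of its restriction to an index set $B$, and $\|f\|_2^2=\int|f(t)|^2dt$ for the $(L_2,l_2)$ norm of a signal. Products and quotients of vectors are componentwise, with $1/0=\infty$ and $1/\infty=0$. The letter $C$ denotes constants, which are absolute unless stated otherwise.

A formation is a finite set $V$ of at least two vehicles,
\begin{equation}\label{sys}
\ddot x_k=u_k+d_k,\qquad k\in V,
\end{equation}
with zero initial conditions; all signals vanish for $t<0$. Given weights $w_{kl}\ge0$ on the pairs of vehicles, the configuration error $e=\nabla x$ has components $\sqrt{w_{kl}}\,(x_k-x_l)$.

A \emph{profile} is a vector $\sigma\in[0,\infty)^V$. We fix a nonempty compact set $\Sigma$ of profiles. The designer knows the formation and $\Sigma$, but not which profile is active.

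\stmt{Definition}{The gain of a controller is the smallest $\gamma\in[0,\infty]$ such that $d=\sigma n$ implies $\|e\|_2\le\gamma\|n\|_2$, for all $\sigma\in\Sigma$ and all square integrable $n$. A family of controlled formations is string stable towards its profiles if these gains are uniformly bounded.}

\subsection{Vehicle chain and other formations}

Let $\rho(k,l)\in[0,\infty]$ be the time that information needs to reach $k$ from $l$. We assume that $\rho$ satisfies the triangle inequality, vanishes exactly for $k=l$, and that some vehicle $o$ has $\rho(k,o)<\infty$ for all $k$. Let $\rho_0$ be the smallest positive latency, and $B(k,r)=\{l:\rho(k,l)\le r\}$. Controllers are subject to two assumptions.
\begin{itemize}
\item[(A1)] The input $u_k(t)$ is a function of $t$ and of past relative states $x_l-x_m$, $\dot x_l-\dot x_m$. This function is Borel, and bounded on bounded sets.
\item[(A2)] It uses the relative state of $l$ and $m$ only up to time $t-\max\{\rho(k,l),\rho(k,m)\}$.
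\end{itemize}
The closed loop is then well defined, by steps of length $\rho_0$. We denote by $\gamma^*$ the infimum of the gain over these controllers, and by $\gamma^*_\lin$ the infimum over the linear ones, which may be time-varying.

The latencies are \emph{$\kappa$-doubling} if $\rho$ is a finite symmetric metric and every ball of radius $2r$ can be covered by $\kappa$ balls of radius $r$. Finite subsets of a normed space $\R^D$ have this property, with $\kappa$ depending only on $D$.

The \emph{bidirectional chain} has $V=\{0,\dots,N\}$, $e_k=x_{k-1}-x_k$ and $\rho(k,l)=|k-l|$. Thus measurements are passed between neighbors, one link per time unit. The \emph{look-ahead chain} has instead $\rho(k,l)=\infty$ for $l>k$. In both we take $o=0$. The \emph{grid} $\{0,\dots,N\}^D$ has unit weights on its edges and $\rho(k,l)=\max_i|k_i-l_i|$; for $D=1$ it is the bidirectional chain.

\subsection{A multiscale controller}

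The controller is assembled from static maps. An \emph{$r$-local rule} is a locally bounded Borel map $F:\R^V\to\R^V$ such that, for every vehicle $k$ and constant $c$,
\begin{equation}\label{rule}
f-f'=c\ \text{ on }B(k,r)\quad\Longrightarrow\quad F(f)_k-F(f')_k=c .
\end{equation}
Its \emph{cost} $b(F)$ is the smallest $b$ with $|\nabla F(\sigma n)|\le b|n|$ for all $\sigma\in\Sigma$ and $n\in\R^V$. Let $\beta(r)$ be the infimum of the cost over $r$-local rules, and $\beta_\lin(r)$ the infimum over linear ones. A rule of finite cost has $\nabla F(0)=0$, so we may subtract $F(0)$ and assume $F(0)=0$.

Fix a smooth function $\chi$ supported in $[1,2]$, with $\int\chi=1$ and $\int t^a\chi(t)dt=0$ for $a=1,2,3$. Its Laplace transform satisfies $P(s)=1+O(s^4)$. Define
$$\Theta(s)=\frac{s}{(1+s)^4},\qquad \Psi(s)=\frac{P(s)-P(2s)}{\Theta(s)} .$$
The impulse response of $P(s)-P(2s)$ is smooth, has zero mean and is supported in $[1,4]$. Hence that of $\Psi$ is also smooth and supported in $[1,4]$.

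Let $r_i=2^{i-1}\rho_0$, and let $J$ be the first index with $r_J\ge\max_k\rho(k,o)$. For a transfer function $H$ write $H_i(s)=H(r_is)$. Let $\xi=x-u/s^2$, which equals the uncontrolled motion $d/s^2$. Given $r_i$-local rules $F_i$ for $0\le i<J$, we apply
\begin{equation}\label{ctrl}
u_k=s^2\Big(\sum_{i<J}\Theta_i\,F_i\big(\Psi_i(\xi-\xi_k\one)\big)_k+P_J(\xi_o-\xi_k)\Big),
\end{equation}
where the rules act pointwise in time.

This controller satisfies (A1) and (A2). Indeed, by \eqref{rule} and the supports of the filters, it only needs $\xi_l-\xi_k$ up to time $t-\rho(k,l)$. Vehicle $k$ knows $x_l-x_k$ up to that time. By the triangle inequality it also knows all the data that determined $u_l$ up to that time. For linear rules, \eqref{ctrl} is linear time-invariant (LTI).

Since $\Theta_i\Psi_i=P_i-P_{i+1}$ and $F_i(f-c\one)=F_i(f)-c\one$, the closed loop is
\begin{equation}\label{loop}
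x=\mathcal H(\xi):=(1-P_0)\xi+\sum_{i<J}\Theta_iF_i(\Psi_i\xi)+(P_J\xi_o)\one .
\end{equation}

\section{Proof of the string stability criterion}\label{proof}

\subsection{Analysis I: reduction to static rules}

The first two lemmas show that $\gamma^*$ has the order of $\sup_r r^2\beta(r)$. They hold for every formation, doubling or not.

\stmt{Lemma 1}{For all $r>0$ we have $r^2\beta(r)\le\sqrt{20}\,\gamma^*$ and $r^2\beta_\lin(r)\le\sqrt{20}\,\gamma^*_\lin$.}

\pf Take a controller of gain $\gamma$. For $f\in\R^V$, let $x^f,u^f$ be its response to the disturbance equal to $f$ on $[0,r]$ and zero afterwards. Suppose that $f-f'=c$ on $B(k,r)$. We claim that
$$u^f_l(t)=u^{f'}_l(t)\qquad\text{whenever } t+\rho(k,l)\le r .$$
Use induction on $\lfloor t/\rho_0\rfloor$. By (A2), the data of $l$ at time $t$ involve vehicles $m$ at times $t'\le t-\rho_0$ with $t'+\rho(k,m)\le r$. For $t'<0$ they vanish. For $t'\ge0$ we have $m\in B(k,r)$, and the induction hypothesis gives $x^f_m(t')-x^{f'}_m(t')=ct'^2/2$, with derivative $ct'$. This common shift cancels in relative states, which proves the claim.

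In particular $x^f_k-x^{f'}_k=ct^2/2$ on $[0,r]$. Therefore
$$F(f)=\frac{10}{r^5}\int_0^rt^2x^f(t)\,dt$$
is an $r$-local rule, linear if the controller is linear. By Cauchy--Schwarz,
$$|\nabla F(\sigma n)|\le\sqrt{20}\,r^{-5/2}\|\nabla x^{\sigma n}\|_2\le\sqrt{20}\,\gamma r^{-2}|n| .$$
\done

\stmt{Lemma 2}{The gain of \eqref{ctrl} is at most $C\max_{i<J}r_i^2\,b(F_i)$.}

\pf The function $\Psi$ vanishes to order at least three at $0$, and decays faster than any power along the imaginary axis. So each $H\in\{\Theta,\,s^2\Theta,\,\Psi,\,\Psi/s^2\}$ is stable and satisfies $|H(j\omega)|\le C\min\{|\omega|,1/|\omega|\}$. Summing two geometric series gives $\sum_i|H_i(j\omega)|^2\le C$ for all $\omega$. By Parseval and Cauchy--Schwarz,
\begin{equation}\label{LP}
\sum_i\|H_ig\|_2^2\le C\|g\|_2^2,\qquad \Big\|\sum_iH_ig^{(i)}\Big\|_2^2\le C\sum_i\|g^{(i)}\|_2^2 .
\end{equation}

Let $\bar b=\max_ir_i^2b(F_i)$ be finite and let $d=\sigma n$. Then $\Psi_i\xi=r_i^2\sigma n^{(i)}$ with $n^{(i)}=(\Psi/s^2)_i\,n$. Applying the cost bound at each time gives $\|\nabla F_i(\Psi_i\xi)\|_2\le\bar b\|n^{(i)}\|_2$. Both parts of \eqref{LP} now yield
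$$\Big\|\sum_i\Theta_i\nabla F_i(\Psi_i\xi)\Big\|_2^2\le C\bar b^2\sum_i\|n^{(i)}\|_2^2\le C\bar b^2\|n\|_2^2 .$$
Balls of radius $r_0$ are singletons, so $F_0$ is the identity. Since $(1-P)/s^2$ is stable and bounded, it follows that $\|\nabla(1-P_0)\xi\|_2\le Cr_0^2b(F_0)\|n\|_2$. The last term of \eqref{loop} is annihilated by $\nabla$. \done

The number of scales does not appear in this bound. This is why each rule is filtered both before and after it acts.

\subsection{Analysis II: bounding the cost of local rules}

Define the \emph{mass} and the \emph{linear mass} of a nonempty set $B\subset V$ by
\begin{align*}
M(B)&=\min\Big\{\sum_{k\in B}\frac1{v_k}\ :\ v=\tfrac12(\sigma^2+\sigma'^2),\ \ \sigma,\sigma'\in\Sigma\Big\},\\
M_\lin(B)&=\min\Big\{\sum_{k\in B}\frac1{v_k}\ :\ v\in\operatorname{conv}\{\sigma^2:\sigma\in\Sigma\}\Big\}.
\end{align*}
The minima exist in $(0,\infty]$ by compactness, and they increase with $B$. For a single profile both equal $\sum_{k\in B}\sigma_k^{-2}$, the value of $|n|^2$ needed to give all of $B$ unit acceleration. The \emph{capacity} of a ball is
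$$\capa(p,r)=\min\big\{|\nabla\phi|^2:\ \phi=1\text{ on }B(p,r),\ \ \phi=0\text{ outside }B(p,3r)\big\}.$$
The quantity in our criterion is
\begin{equation}\label{Gamma}
\Gamma=\sup_{p\in V,\ r>0}\ r^2\sqrt{\frac{\capa(p,r)}{M(B(p,2r))}}\ ,
\end{equation}
and $\Gamma_\lin$ is defined in the same way with $M_\lin$.

We first show that a set of small mass can be displaced without its interior noticing.

\stmt{Lemma 3}{Let $F$ be an $r$-local rule of finite cost $b$, and let $M(B)<\infty$. There is $\phi\in\R^V$ with $|\nabla\phi|^2\le b^2M(B)$, such that $\phi_k=1$ if $B(k,r)\subset B$ and $\phi_k=0$ if $B(k,r)\cap B=\emptyset$. For linear $F$ the same holds with $M_\lin$.}

\pf Let $v=(\sigma^2+\sigma'^2)/2$ attain $M(B)$. Put $n=\sigma/(2v)$ and $n'=-\sigma'/(2v)$ on $B$, and zero elsewhere. Then
\begin{equation}\label{pair}
\sigma n-\sigma'n'=\one_B,\qquad |n|^2+|n'|^2=M(B)/2 .
\end{equation}
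By \eqref{rule}, $\phi=F(\sigma n)-F(\sigma'n')$ takes the required values, and $|\nabla\phi|\le b(|n|+|n'|)\le b\sqrt{M(B)}$.

In the linear case let the convex combination $v=\sum_a\lambda_a(\sigma^a)^2$ attain $M_\lin(B)$. Put $n^a=\sigma^a/v$ on $B$, and zero elsewhere. Then
\begin{equation}\label{mix}
\sum_a\lambda_a\sigma^an^a=\one_B,\qquad\sum_a\lambda_a|n^a|^2=M_\lin(B).
\end{equation}
So $\phi=F(\one_B)$ satisfies $|\nabla\phi|\le b\sum_a\lambda_a|n^a|\le b\sqrt{M_\lin(B)}$. \done

Conversely, a set of large mass provides an accurate reference.

\stmt{Lemma 4}{For every nonempty $B$ there is a function $\mu_B:\R^B\to\R$, nondecreasing in each variable, such that $\mu_B(f+c\one)=\mu_B(f)+c$ and
$$\mu_B(\sigma n)^2\le2|n|_B^2/M(B)\qquad\text{for all }\sigma\in\Sigma\text{ and all }n .$$
With $M_\lin$ in place of $M$, it can be chosen linear.}

\pf Let $\alpha=\sqrt{2/M(B)}$. In the spirit of McShane's extension formula \cite{McS}, set
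$$\mu_B(f)=\inf_{\sigma'\in\Sigma,\ n'}\Big[\max_{k\in B}(f_k-\sigma'_kn'_k)+\alpha|n'|_B\Big].$$
This is monotone and commutes with adding constants. Let $f=\sigma n$. The choice $(\sigma',n')=(\sigma,n)$ gives $\mu_B(f)\le\alpha|n|_B$.

For the lower bound, only choices whose maximum is some $-c<0$ matter. With $v=(\sigma^2+\sigma'^2)/2$, every $k\in B$ then satisfies
$$c^2\le(\sigma_kn_k-\sigma'_kn'_k)^2\le2v_k(n_k^2+n_k'^2).$$
Thus $v_k>0$ on $B$. Dividing by $v_k$ and summing gives $c\le\alpha(|n|_B+|n'|_B)$, so the bracket is at least $-\alpha|n|_B$. In particular $\mu_B(0)=0$. Monotonicity then shows that $\mu_B$ is finite everywhere, with
\begin{equation}\label{mono}
\min_B\nu\le\mu_B(f+\nu)-\mu_B(f)\le\max_B\nu .
\end{equation}

For the linear version take $\mu_B(f)=\sum_{k\in B}a_kf_k$ with $a$ a probability vector; then \eqref{mono} holds too. The function $\sum_ka_k^2v_k$ is convex in $a$ and linear in $v\in\operatorname{conv}\{\sigma^2\}$, and both range over compact convex sets. The minimax theorem gives
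$$\min_a\max_v\sum_ka_k^2v_k=\max_v\Big(\sum_{k\in B}1/v_k\Big)^{-1}=1/M_\lin(B).$$
Cauchy--Schwarz concludes. \done

It remains to glue these references together.

\stmt{Lemma 5}{For $\kappa$-doubling latencies and every $r>0$, there is a $15r$-local rule of cost at most $C(\kappa)\Gamma/r^2$, and a linear one of cost at most $C(\kappa)\Gamma_\lin/r^2$.}

\pf Let $\mathcal N\subset V$ be a maximal set with mutual distances larger than $r$. Every vehicle is within $r$ of $\mathcal N$, and a ball of radius $12r$ contains at most $K=\kappa^5$ points of $\mathcal N$. For $p\in\mathcal N$ let $\phi_p$ attain $\capa(p,r)$; by truncation we may take $0\le\phi_p\le1$. Then $S=\sum_p\phi_p\ge1$. Writing $\mu_p=\mu_{B(p,12r)}(f)$, define
\begin{equation}\label{glue}
F(f)_k=\frac1{S(k)}\sum_{p\in\mathcal N}\phi_p(k)\,\mu_p .
\end{equation}
This rule is Lipschitz and $15r$-local. Let $y=F(f)$ and $\bar\mu_p=\max\{|\mu_q|:q\in\mathcal N,\ \rho(p,q)\le10r\}$. We claim that for all $k,l$,
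\begin{equation}\label{edge}
|y_k-y_l|\le2\sum_p|\phi_p(k)-\phi_p(l)|\,\bar\mu_p .
\end{equation}

Suppose first that $\rho(k,l)\le4r$. Since $\sum_p\phi_p(l)(\mu_p-y_l)=0$,
$$y_k-y_l=\frac1{S(k)}\sum_p\big(\phi_p(k)-\phi_p(l)\big)(\mu_p-y_l).$$
A nonzero term has $\rho(p,l)\le7r$, and $y_l$ is an average of values $\mu_q$ with $\rho(q,l)\le3r$. Hence $|\mu_p-y_l|\le2\bar\mu_p$, which gives \eqref{edge}. If $\rho(k,l)>4r$, choose $p\in\mathcal N$ within $r$ of $k$. Then $\phi_p(k)-\phi_p(l)=1$ and $|y_k|\le\bar\mu_p$. The same argument bounds $|y_l|$, and \eqref{edge} follows again.

At most $2K$ terms of \eqref{edge} are nonzero. Squaring, multiplying by $w_{kl}$ and summing over pairs, we obtain
$$|\nabla y|^2\le8K\sum_p\capa(p,r)\,\bar\mu_p^2 .$$
Now let $f=\sigma n$. If $\rho(p,q)\le10r$ then $B(q,12r)\supset B(p,2r)$, so Lemma 4 and \eqref{Gamma} give
$$\capa(p,r)\,\mu_q^2\le2\Gamma^2r^{-4}|n|^2_{B(q,12r)} .$$
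Each $q$ occurs for at most $K$ points $p$, and each vehicle lies in at most $K$ of the balls $B(q,12r)$. Thus $|\nabla y|^2\le16K^3\Gamma^2r^{-4}|n|^2$. With the linear $\mu_B$, the rule is linear and the same proof gives $\Gamma_\lin$. \done

\subsection{Analysis III: the criterion and its form on chains}

\stmt{Theorem 6}{Consider a formation \eqref{sys} under (A1) and (A2), with $\kappa$-doubling latencies, arbitrary weights $w_{kl}\ge0$ and any nonempty compact set of profiles. Then
$$\frac{\Gamma}{\sqrt{20}}\le\gamma^*\le C(\kappa)\,\Gamma,\qquad\frac{\Gamma_\lin}{\sqrt{20}}\le\gamma^*_\lin\le C(\kappa)\,\Gamma_\lin .$$
Both upper bounds are achieved by \eqref{ctrl}, which is LTI in the second case. A family of such formations with a common $\kappa$ can thus be made string stable if and only if $\Gamma$ is bounded, and by linear control if and only if $\Gamma_\lin$ is bounded.}

\pf For $B=B(p,2r)$ of finite mass, the vector of Lemma 3 equals $1$ on $B(p,r)$ and $0$ outside $B(p,3r)$. Hence $\capa(p,r)\le\beta(r)^2M(B(p,2r))$, and Lemma 1 gives the lower bound. For the upper bound, insert the rules of Lemma 5 with $15r=r_i$ into Lemma 2. The linear case is identical. \done

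The criterion is unchanged under the $\epsilon$--$\delta$ definition of string stability used in \cite{FS16}. Suppose only that $\|n\|_2\le\delta$ implies $\|e\|_2\le\epsilon$. The rule of Lemma 1 then has $|\nabla F(\sigma n)|\le\sqrt{20}\,\epsilon r^{-5/2}$ for $|n|^2\le\delta^2/r$. Rescaling the pair \eqref{pair} so that $|n|^2+|n'|^2=\delta^2/r$ gives $\Gamma\le\sqrt{40}\,\epsilon/\delta$.

On a grid the capacities can be eliminated. Let
$$G=\max_Q\frac{L^{1+D/2}}{\sqrt{M(Q)}},$$
where $Q$ runs over the cubes of $L^D$ vehicles, $1\le L\le N+1$. Define $G_\lin$ likewise.

\stmt{Theorem 7}{Let $\Sigma$ be any nonempty compact set of profiles.\newline
(a) On the grid, $\gamma^*\asymp G$ and $\gamma^*_\lin\asymp G_\lin$, with constants depending only on $D$. In particular \eqref{intro} holds.\newline
(b) On the look-ahead chain, with $\bar\sigma_0=\max_{\sigma\in\Sigma}\sigma_0$,
$$\gamma^*\asymp G+\bar\sigma_0N^{3/2},\qquad\gamma^*_\lin\asymp G_\lin+\bar\sigma_0N^{3/2}.$$}

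\pf The arguments are the same with or without the subscript $\lin$.

(a) We show $\Gamma\asymp G$. If $3r\ge N$ then $\capa(p,r)=0$. Otherwise $B(p,2r)$ contains a cube of side $L=\lfloor2r\rfloor+1$. The function $(3r-\rho(p,\cdot))/(2r)$, truncated to $[0,1]$, changes by at most $1/(2r)$ across an edge, and changes on at most $C(D)L^D$ edges. Thus $r^4\capa(p,r)\le C(D)L^{D+2}$, and $\Gamma\le C(D)G$.

Conversely, let $Q$ have side $L$, let $p$ be a central vehicle of $Q$, and put $r=L/12$. Then $B(p,2r)\subset Q$. At least $r^{D-1}$ grid lines parallel to the first axis cross $B(p,r)$. Since $\lceil N/2\rceil>L/4$, each of them leads from $B(p,r)$ out of $B(p,3r)$ within $\lfloor L/4\rfloor+1\le L$ steps. By Cauchy--Schwarz on each line, $\capa(p,r)\ge r^{D-1}/L$. Hence $G\le C(D)\Gamma$.

(b) A look-ahead controller is admissible for the bidirectional chain, so $G\le C\gamma^*$. If $\bar\sigma_0>0$, apply Lemma 3 with $r=N/2$ and $B=\{0\}$, whose mass is $\bar\sigma_0^{-2}$. We get $\phi_0=1$ and $\phi_N=0$, so $|\nabla\phi|^2\ge1/N$. Thus $\beta(N/2)\ge\bar\sigma_0/\sqrt N$, and Lemma 1 completes the lower bound.

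By Lemma 2, it remains to find for every $r$ a look-ahead rule with $r^2b(F)\le C(G+\bar\sigma_0N^{3/2})$. For $r\ge N$, the rule $F(f)=f_0\one$ has cost zero. For $r<3$, the identity has cost at most $2\max_{\sigma,k}\sigma_k\le2G$.

For $3\le r<N$ let $L=\lfloor r/3\rfloor$. Put $\mu_0=\mu_1=f_0$, and for $a\ge2$ let $\mu_a$ be the reference of Lemma 4 on the block $\{(a-2)L,\dots,(a-1)L-1\}$. Let $F(f)$ interpolate linearly between the values $\mu_a$ placed at the points $aL$. A vehicle $k\in[aL,(a+1)L)$ uses only $\mu_a$ and $\mu_{a+1}$, which involve vehicles in $[k-3L,k]$. So $F$ is $r$-local. The blocks are disjoint, hence for $f=\sigma n$,
$$|\nabla F(f)|^2\le\frac4L\sum_a\mu_a^2\le8\Big(\frac{\bar\sigma_0^2}{L}+\frac{G^2}{L^4}\Big)|n|^2 .$$
Since $r\le6L$ and $L\le N$, this is the required bound. \done

On the chain, the construction relies neither on large inputs nor on perfect gap sensors.

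\stmt{Proposition 8}{Apply \eqref{ctrl} with the rules \eqref{glue} to the bidirectional chain. With exact measurements, $\|u_k\|_2\le C\|d\|_2$ for every $k$. If each gap is measured as $e_k+\eta_k$, and this value is the one relayed, then
$$\|e\|_2\le CG\|n\|_2+C\|\eta\|_2,$$
with $G_\lin$ in place of $G$ for the linear rules.}

\pf By \eqref{mono}, $|F_i(f)_k|\le|f|$. Differentiate \eqref{loop} twice and apply \eqref{LP} to $s^2\Theta$ and $\Psi/s^2$; the factors $r_i^{\mp2}$ cancel. This gives $\|\ddot x_k\|_2\le C\|d\|_2$, and the first claim.

With noise, the controller sees $\xi+\nu$ in place of $\xi$, where $\nabla\nu=\eta$. Hence $x=\mathcal H(\xi+\nu)-\nu$. On the chain each $\phi_p$ is affine between its prescribed values, or constant if the chain ends first. The weights $\psi_p=\phi_p/S$ therefore change by at most $C/(1+r)$ across a link, and boundedly many of them change. As they sum to one, the $k$th component of $\nabla F(f+\nu)-\nabla F(f)$ equals
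$$\sum_p\big(\psi_p(k-1)-\psi_p(k)\big)\big(\mu_p(f+\nu)-\mu_p(f)-\nu_k\big).$$
By \eqref{mono} its modulus is at most $C(1+r)^{-1}\sum_{|l-k|\le15r+1}|(\nabla\nu)_l|$. Young's inequality gives $|\nabla F(f+\nu)-\nabla F(f)|\le C|\nabla\nu|$. Applying \eqref{LP} to $\Theta$ and $\Psi$, we conclude that $\|\nabla\mathcal H(\xi+\nu)-\nabla\mathcal H(\xi)\|_2\le C\|\eta\|_2$. \done

Like any disturbance-reconstructing controller for an unstable plant, \eqref{ctrl} should be implemented with an outer loop against internal errors. The mismatch $z_k=x_k-x_o-\mathcal H(\xi)_k+\mathcal H(\xi)_o$ is nominally zero, and vehicle $k$ knows it after some finite delay $\tau$. Adding $-\theta^2z_k(t-\tau)-2\theta\dot z_k(t-\tau)$ to $u_k$ changes neither $\xi$ nor the gain. For small $\theta\tau>0$ it makes the mismatch decay exponentially, at a rate that depends on the formation.

The controllers of \cite{FS16} have no delay, so they do not satisfy (A2). Bounded gains have the same effect as latency. Consider on the chain
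\begin{equation}\label{ode}
\dot\zeta_k=g_k(t,y_k),\quad u_k=h_k(t,y_k),\quad y_k=(\zeta_{k-1},\zeta_k,\zeta_{k+1},e_k,e_{k+1},\dot e_k,\dot e_{k+1}),
\end{equation}
with $\zeta_k(0)=0$, controller states of any finite dimension, and missing entries omitted at the ends.

\stmt{Proposition 9}{If all $g_k,h_k$ are continuous and $\Lambda$-Lipschitz in $y_k$, the gain $\gamma$ of \eqref{ode} satisfies $G\le C(\Lambda)\gamma$. If they are also linear in $y_k$, then $G_\lin\le C(\Lambda)\gamma$.}

\pf Let $I$ be an interval of $L$ vehicles with finite mass, and $p$ a central vehicle. Put $R=\lfloor L/8\rfloor+1$ and $B=\{l:|l-p|<R\}\subset I$. Since $2R-1\le\lfloor L/4\rfloor+1\le\lceil N/2\rceil$, there is a vehicle $q$ with $|q-p|=2R-1$. Apply the two disturbances of \eqref{pair} on $[0,T]$, marking the second run by primes. Then $\|e-e'\|_2^2\le\gamma^2TM(I)$. In the linear case use $\one_B$ and $0$; by \eqref{mix} the same bound holds with $M_\lin$.

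Let $(k,c)$ be $(p,1)$ or $(q,0)$, so that $d_l-d'_l=c$ for $|l-k|<R$. Define
$$\Delta_a(t)=\max_{|l-k|\le a}\big(|x_l-x'_l-ct^2/2|+|\dot x_l-\dot x'_l-ct|+|\zeta_l-\zeta'_l|\big).$$
For some $A=A(\Lambda)\ge1$ we have $|u_k-u'_k|\le A\Delta_1$ and $\Delta_a(t)\le t\one_{a\ge R}+A\int_0^t\Delta_{a+1}$. Iterating,
$$|u_k-u'_k|(t)\le At\sum_{a\ge R-1}\frac{(At)^a}{a!}\le At\exp(3At-R+1).$$
This is at most $1/4$ for $t\le T:=R/(8A)$. Hence $(x_p-x_p')-(x_q-x_q')\ge t^2/4$ on $[0,T]$. This difference is spread over fewer than $2R$ gaps, so $\|e-e'\|_2^2\ge T^5/(160R)$. Comparing the two bounds gives $L^3/M(I)\le C(\Lambda)\gamma^2$, and likewise for $M_\lin$. \done

\section{Examples}\label{ex}

\emph{The two known regimes.} On the bidirectional chain, the uniform profile has $G=N+1$, the order of the lower bound in \cite{FS20}. A profile equal to $1$ on the first $\bar k$ vehicles and $0$ elsewhere has $G=\bar k$, independent of $N$ as in \cite{FS16}. By Theorem 7(b), the best look-ahead gain has order $N^{3/2}$ in both cases.

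\vspace{2mm}
\noindent\emph{Disturbances along the whole chain.} Let $\ell(k)$ be the largest power of two dividing $k+1$, and $\sigma_k=\ell(k)^{-3/2}$. Any $L$ consecutive vehicles include one with $\ell(k)>L/2$, so $G\le\sqrt8$. An LTI controller thus makes the bidirectional chain string stable, although every vehicle is disturbed and every second one at full strength. The exponent cannot be lowered, since $\sum_{k\le N}\ell(k)^{2a}=o(N^3)$ for $a<3/2$. The order of the vehicles matters as well: sorting the same strengths monotonically gives $G\ge(N+1)/2$.

\vspace{2mm}
\noindent\emph{Disturbances around an unknown place.} On the grid let $\Sigma=\{\sigma^p:p\in V\}$ with $\sigma^p_k=1/(1+\rho(k,p))$. Then
$$\gamma^*\asymp1\quad\text{for all }D,\qquad\qquad
\gamma^*_\lin\asymp\begin{cases}\sqrt N&D=1,\\ \sqrt{\log(N+1)}&D=2,\\ 1&D\ge3,\end{cases}$$
where constants, here and below, depend on $D$.

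Indeed, in a cube $Q$ of side $L$, at most $L^D/4$ vehicles have $\sigma^p_k>8/L$. For any pair of profiles, at least half of $Q$ therefore has $v_k\le64/L^2$. So $M(Q)\ge L^{D+2}/128$ and $1\le G\le\sqrt{128}$.

For mixtures put $W(L)=\sum_{a=1}^La^{D-3}$. Every $v$ in the convex hull has $\sum_{k\in Q}v_k\le CW(L)$, so $M_\lin(Q)\ge L^{2D}/(CW(L))$ by Cauchy--Schwarz. For $Q=V$ and $L=N+1$ this order is attained by the uniform mixture, which has $v_k\asymp W(L)/L^D$ for all $k$. Hence $G_\lin^2\asymp(N+1)^{2-D}W(N+1)$, which gives the three cases.

\section{Conclusion}

For double integrators with doubling latencies and exactly relayed relative measurements, we have determined the best $(L_2,l_2)$ gain up to a constant factor, for any compact set of time-independent disturbance profiles. The obstacle to string stability is a ball of vehicles that accelerates as a whole before its interior can find out. The controller \eqref{ctrl} shows that there is no other obstacle. The same criterion measures what is lost by linear control and, on a chain, by looking ahead only. It remains open whether the upper bounds can be reached with bounded gains and no messages, what happens when the profile moves in time, and which explicit quantity replaces \eqref{Gamma} for latencies that are not doubling.

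\begin{thebibliography}{99}\small
\bibitem{SH} D. Swaroop and J. K. Hedrick, String stability of interconnected systems, \emph{IEEE Trans. Automat. Control} 41, 1996.
\bibitem{SPH} P. Seiler, A. Pant and K. Hedrick, Disturbance propagation in vehicle strings, \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{BH} P. Barooah and J. P. Hespanha, Error amplification and disturbance propagation in vehicle strings with decentralized linear control, \emph{Proc. IEEE CDC}, 2005.
\bibitem{MB} R. H. Middleton and J. H. Braslavsky, String instability in classes of linear time invariant formation control with limited communication range, \emph{IEEE Trans. Automat. Control} 55, 2010.
\bibitem{BJMP} B. Bamieh, M. R. Jovanovi\'c, P. Mitra and S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, \emph{IEEE Trans. Automat. Control} 57, 2012.
\bibitem{BMH} P. Barooah, P. G. Mehta and J. P. Hespanha, Mistuning-based control design to improve closed-loop stability margin of vehicular platoons, \emph{IEEE Trans. Automat. Control} 54, 2009.
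\bibitem{HKA} I. Herman, S. Knorn and A. Ahl\'en, Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling, \emph{Automatica} 82, 2017.
\bibitem{Pates} R. Pates, Exploiting heterogeneity in the decentralised control of platoons, arXiv:2406.07271.
\bibitem{FS20} A. Farnam and A. Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858.
\bibitem{FS16} A. Farnam and A. Sarlette, String stability towards leader thanks to asymmetric bidirectional controller, arXiv:1603.05498.
\bibitem{HC} Y.-C. Ho and K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, \emph{IEEE Trans. Automat. Control} 17, 1972.
\bibitem{RL} M. Rotkowitz and S. Lall, A characterization of convex problems in decentralized control, \emph{IEEE Trans. Automat. Control} 51, 2006.
\bibitem{Matni} N. Matni, Distributed control subject to delays satisfying an $\mathcal H_\infty$ norm bound, arXiv:1402.1559.
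\bibitem{GBR} A. Gattami, B. Bernhardsson and A. Rantzer, Robust team decision theory, \emph{IEEE Trans. Automat. Control} 57, 2012.
\bibitem{LL} J. Lundelius and N. Lynch, An upper and lower bound for clock synchronization, \emph{Information and Control} 62, 1984.
\bibitem{Cal} A. P. Calder\'on, Intermediate spaces and interpolation, the complex method, \emph{Studia Math.} 24, 1964.
\bibitem{Maz} V. G. Maz'ya, \emph{Sobolev Spaces}, Springer, 1985.
\bibitem{FTD} H. Fawzi, P. Tabuada and S. Diggavi, Secure estimation and control for cyber-physical systems under adversarial attacks, \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{DLM} D. L. Donoho, R. C. Liu and B. MacGibbon, Minimax risk over hyperrectangles, and implications, \emph{Ann. Statist.} 18, 1990.
\bibitem{McS} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40, 1934.
\end{thebibliography}

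\end{document}
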